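# Operational Sufficiency in Conversation: Bayesians with Independent Observations Can Agree with $o(1/\epsilon)$ Bits and Logarithmic Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aaronson showed that two Bayesian agents with a common prior can bring their estimates of a bounded quantity within $\epsilon$ of each other by exchanging $O(\epsilon^{-2})$ bits. His lower bound was $\Omega(\log(1/\epsilon))$, and he asked whether some problem forces $\Omega(\epsilon^{-1})$ or $\Omega(\epsilon^{-2})$ bits. We answer both questions negatively for independent observations and an arbitrary target. In the language of Silva, Tobar, Vicuña and Cordova, the transcript is a lossy representation. We judge each of its cells by what a Bayes decision could still gain. We prove that **i)** $O(\epsilon^{-2/3}\log^4(1/\epsilon))$ bits always suffice, **ii)** the conversation needs to reveal only $O(\log(1/\epsilon))$ bits of information, and **iii)** over many independent tasks, $O(\log(1/\epsilon))$ transmitted bits per task suffice. The last two bounds are optimal up to constants. No bound depends on the size of the observation spaces.

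## I. Introduction

Two agents share a model for a triple $(X,Z,Y)$, where $Y\in[0,1]$ is a target, such as the indicator of a class. Alice observes $X$ and Bob observes $Z$. If their estimates of $Y$ are common knowledge, they coincide [2], and on finite spaces the repeated exchange of estimates leads to this state [3].

Aaronson [1] made the statement quantitative. The agents *$(\epsilon,\delta)$-agree* when their conditional expectations of $Y$ differ by more than $\epsilon$ with probability at most $\delta$. He proved that $O(1/(\delta\epsilon^2))$ bits suffice and that $\Omega(\log(1/\epsilon))$ bits can be necessary. He left open whether there is a model for which every protocol needs $\Omega(1/\epsilon)$, or even $\Omega(1/\epsilon^2)$, bits to reach $(\epsilon,1/2)$-agreement.

We look at this question as one about representations. Silva et al. [4] distinguish a representation that keeps all the information about $Y$ from one that is sufficient for a decision. To test the second property, they adjoin the Bayes decision to the representation and measure its contribution cell by cell.

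The transcript of a conversation is a representation of $(X,Z)$. Making it informationally sufficient can require sending essentially a whole observation. Agreement only requires that neither agent could profit by betting on his or her private observation. We ask how cheaply this operational property can be obtained.

### A. Contributions

We assume that $X$ and $Z$ are independent. The dependence of $Y$ on them is unrestricted.

Theorem 1 gives a protocol of length $\tilde O(\epsilon^{-2/3})$. Its main step refines a cell by a pair of Bayes decisions, each optimal given the other. Alternating the roles of the agents turns this step into a contraction. The contraction produces an agreeing subcell that keeps a fraction $\tilde\Omega(\epsilon)$ of Bob's probability mass.

Theorem 2 shows that the worst-case information cost of agreement is $\Theta(\log(1/\epsilon))$. It rests on a dichotomy: either an agent can disclose part of her private advantage without creating one for her partner, or the partner can send a signal that rescales that advantage. Theorem 3 turns this into an optimal bound on transmitted bits for many tasks. Corollary 1 extends Theorem 1 to some dependent models, including latent class models.

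### B. Related Work

To our knowledge, $O(\epsilon^{-2})$ is the best published bound for an arbitrary target, even with independent observations. That case already contains the example of [1] on which the exchange of estimates needs nearly $\epsilon^{-2}$ messages. Aaronson also observed that noisy messages speed up that particular example.

Later work studies when agreement implies accuracy [5], [6], computationally tractable protocols [7], [8], and approximate common knowledge [9]. These works address questions other than the worst-case exponent.

Several of our tools are known.

- The description of a conversation by splittings of posteriors is due to Aumann, Maschler and Hart [10], [11].
- The coarse stage of Theorem 1 is an energy increment argument, as in [1], [12].
- Games over distributions of bounded density appear in the hard-core lemma [13]. The threshold formula used in Lemma 1 is the one for conditional value-at-risk [14].
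- Protocols made of many weak signals appear in information complexity [15] and resemble stochastic localization [16].
- Theorem 3 uses soft covering [17], [18], in the spirit of the equivalence between information and amortized communication [19].

The new ingredients are the alternating contraction (Lemmas 1 and 2) and the dichotomy (Lemma 4).

### C. Organization

Sections II and III introduce the setting. Section IV states the main results, and Section V treats dependent observations. Section VI discusses what remains open. The main proofs are in Section VII, and two elementary propositions are proved in the Appendix.

## II. Preliminaries

The observations take values in finite sets $\mathcal X$ and $\mathcal Z$. We write $f(x,z)=\mathbb E[Y\mid X=x,Z=z]$, with arbitrary values in $[0,1]$ on null pairs. Throughout, $0<\epsilon\le 1/16$ and $L=\ln(1/\epsilon)$. Information is in nats, and all implied constants are absolute.

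### A. Transcripts as Representations

In a *protocol*, the agents send bits. The past bits determine who speaks next and when the conversation ends. Each bit depends on the past bits, the speaker's observation and the speaker's private coins. The *length* is the largest possible number of bits. The transcript is denoted by $U$, and the final estimates are

$$\hat Y_A=\mathbb E[Y\mid X,U],\qquad \hat Y_B=\mathbb E[Y\mid Z,U].$$

Conditioning also on one's own coins does not change these estimates.

### B. Information Cost and Operation Loss

The *information cost* of a protocol is $I(X,Z;U)$.

Suppose a price $c(U)\in[0,1]$ is posted, and an agent may take either the payoff $Y-c(U)$ or its negative. Alice's Bayes decision is the sign of $\hat Y_A-c(U)$, and it earns $\mathbb E|\hat Y_A-c(U)|$. We define the *operation loss* of the transcript by

$$\ell(U)=\min_{c(\cdot)}\Big\{\mathbb E|\hat Y_A-c(U)|+\mathbb E|\hat Y_B-c(U)|\Big\}.\tag{1}$$

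By the triangle inequality, $\mathbb E|\hat Y_A-\hat Y_B|\le \ell(U)$. Hence $\ell(U)\le\epsilon\delta$ implies $(\epsilon,\delta)$-agreement.

## III. Formalization and Basic Results

**Definition 1.** A *cell* is a pair $(\alpha,\beta)$ of probability vectors on $\mathcal X$ and $\mathcal Z$. Its private estimates and its public estimate are

$$g(x)=\sum_z\beta(z)f(x,z),\qquad h(z)=\sum_x\alpha(x)f(x,z),\qquad m(\alpha,\beta)=\mathbb E_\alpha g=\mathbb E_\beta h .$$

Its loss is $\ell(\alpha,\beta)=\mathbb E_\alpha|g-m|+\mathbb E_\beta|h-m|\le 1$.

Inequalities between vectors are understood entrywise.

**Proposition 1.**

1. If $X$ and $Z$ are independent, their law given any partial transcript is a product $\alpha\otimes\beta$. Moreover, $\ell(U)$ is at most the expected loss of the final cell.
2. Let $\alpha_j$ be probability vectors and $p_j>0$, with $\sum_jp_j\alpha_j\le\alpha$. In the cell $(\alpha,\beta)$, Alice can send a message that equals $j$ with probability $p_j$ and then leads to $(\alpha_j,\beta)$. A default symbol takes the remaining probability. The same holds for Bob.
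3. For fixed $f$, the operation losses under two laws $\mathbb P,\mathbb Q$ of $(X,Z,U)$ differ by at most $2\|\mathbb P-\mathbb Q\|_1$.

### A. Preliminary Analysis

The connection with the weak information loss of [4] is clearest for a binary label. Let $\tilde U_A$ and $\tilde U_B$ be the two Bayes decisions at the price $\mathbb E[Y\mid U]$.

**Proposition 2.** If $Y\in\{0,1\}$, then $I(Y;\tilde U_A\mid U)+I(Y;\tilde U_B\mid U)\ge\ell(U)^2$.

While $\ell(U)>\epsilon$, adjoining one of these decisions raises $I(Y;U)$ by at least $\epsilon^2/2$. This can happen at most $2\ln 2/\epsilon^2$ times, which recovers the known bound. The exponent 2 comes from converting operation loss into information. We will use a quadratic conversion of this kind only at a scale near $\epsilon^{1/3}$, and work with the operation loss directly below that scale.

## IV. The Cost of Operational Sufficiency

### A. The One-Shot Result

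**Theorem 1.** If $X$ and $Z$ are independent, there is a protocol of length $O(\epsilon^{-2/3}L^4)$ with $\ell(U)\le\epsilon$.

Remarks on Theorem 1:

1. It gives $(\epsilon,\delta)$-agreement with $\tilde O((\epsilon\delta)^{-2/3})$ bits, improving both exponents of $O(1/(\delta\epsilon^2))$.
2. In particular, no model with independent observations needs $\Omega(1/\epsilon)$ bits for $(\epsilon,1/2)$-agreement.
3. The protocol alternates between two actions. If two bits can move the public estimate substantially, the agents send them. Otherwise they attempt to jump to an agreeing subcell.

### B. The Information Cost

**Theorem 2.** If $X$ and $Z$ are independent, there is a protocol with $\ell(U)\le\epsilon$ and $I(X,Z;U)=O(L)$. For some such model, every protocol with $\mathbb E|\hat Y_A-\hat Y_B|\le\epsilon$ has $I(X,Z;U)\ge L/2-O(1)$.

Remarks on Theorem 2:

1. This is an exponential improvement on the information bound implied by [1].
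2. The protocol sends $O(\epsilon^{-2}L)$ very noisy bits. General compression theorems do not shorten it. A simulation may expose additional information, and additional information can destroy agreement.

### C. The Amortized Result

Consider $n$ mutually independent tasks $(X_i,Z_i,Y_i)$, possibly with different laws, where each $X_i$ is independent of $Z_i$. Alice sees $X^n$ and Bob sees $Z^n$. Let $\ell_i(U)$ be the loss (1) for the target $Y_i$, with each agent conditioning on all of his or her observations.

**Theorem 3.** There is a protocol of length $O(nL+\epsilon^{-2}L^2)$ with $\ell_i(U)\le\epsilon$ for every $i$. For some tasks, $n(L/2-O(1))$ bits are necessary.

Thus, for $n\ge\epsilon^{-2}L$, the worst-case cost of agreement is $\Theta(\log(1/\epsilon))$ bits per task.

## V. Extension to a Class of Dependent Models

**Corollary 1.** Suppose $\mathcal X$ splits into $K$ classes such that, within each class, the conditional laws of $Z$ given $X=x$ are within $\ell_1$-distance $\epsilon$ of one another. Then $\ell(U)\le3\epsilon$ can be achieved with $\lceil\log_2K\rceil+O(\epsilon^{-2/3}L^4)$ bits.

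*Proof.* Replace each conditional law of $Z$ by its average over the class. This changes the prior by at most $\epsilon$ in $\ell_1$ and makes the observations independent within each class. Alice announces her class, and the agents run Theorem 1 for the modified prior. Running a common protocol preserves the $\ell_1$-distance, so Proposition 1(3) applies. ∎

For example, suppose that $X$ and $Z$ are conditionally independent given a latent variable with $M$ values, while $Y$ is arbitrary. Round Alice's posterior for the latent variable down to multiples of $\epsilon/M$. This gives $K\le(1+M/\epsilon)^M$, so the extra cost is $O(M\log(M/\epsilon))$ bits.

## VI. Summary and Final Discussion

For independent observations, neither of the lower bounds asked about in [1] holds. The information cost and the amortized communication cost both match the logarithmic lower bound.

We do not settle Aaronson's question for arbitrary correlated priors. Both of our main arguments use the fact that a message from one agent leaves the law of the other's observation unchanged. We also do not determine the one-shot complexity for independent observations, which lies between $\Omega(\log(1/\epsilon))$ and $\tilde O(\epsilon^{-2/3})$. Our protocols use private coins and full knowledge of the model, and we make no claim of computational efficiency.

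## VII. Proofs of the Main Results

### A. Proof of Theorem 1

#### 1) Gaps and games

For a cell $(\alpha,\beta)$, with extrema taken over the supports, define

$$\Gamma^+=\max g-\min h,\qquad \Gamma^-=\max h-\min g,\qquad \Gamma=\min(\Gamma^+,\Gamma^-).$$

We call $\Gamma$ the *gap*. All three quantities lie in $[0,1]$, because $g$ and $h$ have the same mean. Replacing $f$ by $1-f$ exchanges $\Gamma^+$ and $\Gamma^-$. Since $\mathbb E|g-m|=2\mathbb E(g-m)_+=2\mathbb E(m-g)_+$, and likewise for $h$,

$$\ell(\alpha,\beta)\le2\Gamma.\tag{2}$$

For $s,t\ge0$, define the value of a zero-sum game over probability vectors:

$$V(s,t)=\max_{\alpha'\le e^s\alpha}\ \min_{\beta'\le e^t\beta}\ m(\alpha',\beta').$$

By the minimax theorem, the game has a saddle point. The function $V$ is nondecreasing in $s$ and nonincreasing in $t$.

It is also Lipschitz. Indeed, if $\alpha'\le e^s\alpha$ and $0\le s'<s$, then $e^{s'-s}\alpha'$ can be completed to a probability vector below $e^{s'}\alpha$. This moves mass at most $s-s'$. The same argument applies to $t$.

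**Lemma 1.** Suppose that on $[0,S]\times[0,T]$ the values of $V$ lie in an interval of length $\omega$. Let $\varphi$ be continuous, with

$$S\int_0^T\varphi(t)\,dt>(S+T)\,\omega .$$

Then there are $t\in[0,T]$ and a cell $(\alpha',\beta')$ with $\alpha'\le e^S\alpha$, $\beta'\le e^t\beta$ and gap at most $\varphi(t)$.

*Proof.* Fix an interior point $(s,t)$ at which both partial derivatives of $V$ exist. Let $(\alpha',\beta')$ be a saddle point there, with private estimates $g',h'$. Put

$$c_A=\min_{\alpha'(x)>0}g'(x),\qquad c_B=\max_{\beta'(z)>0}h'(z).$$

Since $\alpha'$ is a best response, $\alpha'(x)=e^s\alpha(x)$ whenever $g'(x)>c_A$. Also $\alpha'(x)=0$ whenever $g'(x)<c_A$. Thus $\alpha'$ is the law of $X$ given a Bayes decision to buy at price $c_A$ against $\beta'$. In particular,

$$V(s,t)=c_A+e^s\,\mathbb E_\alpha(g'-c_A)_+ .$$

Bob can still play $\beta'$ in the game $(s',t)$. Hence, for every $s'\ge0$,

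$$V(s',t)\le c_A+e^{s'}\mathbb E_\alpha(g'-c_A)_+=c_A+e^{s'-s}\big(V(s,t)-c_A\big),$$

with equality at $s'=s$. It follows that $\partial_sV=V-c_A$ at $(s,t)$.

Symmetrically, $V(s,t')\ge c_B-e^{t'-t}(c_B-V(s,t))$ with equality at $t'=t$, so $\partial_tV=V-c_B$. Therefore

$$\Gamma^-(\alpha',\beta')=c_B-c_A=\partial_sV-\partial_tV.\tag{3}$$

The right side of (3) exists almost everywhere. Its integral over the rectangle is at most $T\omega+S\omega$. It therefore cannot exceed $\varphi(t)$ almost everywhere. ∎

#### 2) The contraction

**Lemma 2.** For every cell $(\alpha,\beta)$ with gap $\Gamma_0$, there is a cell $(\alpha',\beta')$ with gap at most $\epsilon$ and

$$\alpha'\le e^{O(L^3\ln L)}\,\alpha,\qquad \beta'\le O\big(L(1+\Gamma_0/\epsilon)\big)\,\beta .$$

*Proof.* Assume $\Gamma_0>\epsilon$, as otherwise there is nothing to prove. Set

$$\eta=1/L,\qquad k=1+\eta,\qquad T=k\ln(8L),\qquad S=8LT .$$

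Consider a cell with gap $\Gamma>\epsilon$. Replacing $f$ by $1-f$ if necessary, assume $\Gamma=\Gamma^+$. Then

$$\min h\le V(0,t)\le V(s,t)\le V(s,0)\le\max g,$$

so we may take $\omega=\Gamma$ in Lemma 1. Choose $\varphi(t)=\Gamma e^{-\eta/4-t/k}$. Since $\eta\le1$,

$$\int_0^T\varphi=\Gamma e^{-\eta/4}(1+\eta)(1-\eta/8)\ge\Gamma(1+\eta)(1-3\eta/8)\ge\Gamma(1+\eta/4).$$

This exceeds $\Gamma(1+T/S)=\Gamma(1+\eta/8)$. Lemma 1 therefore gives a new cell whose gap is at most $\Gamma e^{-\eta/4-t/k}$. Its density ratios with respect to the old cell are at most $e^S$ and $e^t$, for some $t\le T$.

Repeat until the gap is at most $\epsilon$. Suppose this takes $r$ steps, with parameters $t_1,\dots,t_r$. The gap exceeds $\epsilon$ before the last step, so

$$\frac{(r-1)\eta}{4}+\frac1k\sum_{i<r}t_i\le\ln\frac{\Gamma_0}{\epsilon}\le L .$$

Hence $r\le4L^2+1$, and Alice's total ratio is at most $e^{rS}=e^{O(L^3\ln L)}$. Bob's total ratio is at most

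$$e^T(\Gamma_0/\epsilon)^{1+\eta}\le 64L\cdot e\cdot\Gamma_0/\epsilon ,$$

where we used $(8L)^{1/L}\le8$ and $(\Gamma_0/\epsilon)^{\eta}\le e$. ∎

#### 3) From subcells to a protocol

Call a cell *$a$-flat* if $|m(\alpha',\beta')-m(\alpha,\beta)|\le a$ for all cells with $\alpha'\le6\alpha$ and $\beta'\le6\beta$. The next lemma shows that Alice pays only the logarithm of her density ratio.

**Lemma 3.** From any $a$-flat cell, a protocol of length $O(L^3\ln L)$ reaches a cell of gap at most $\epsilon$ with probability at least $p/2$, where $1/p=O(L(1+a/\epsilon))$.

*Proof.* Let $\alpha_0\le2\alpha$ be a probability vector. Since $2e\le6$, the game values for $(\alpha_0,\beta)$ on $[0,1]^2$ lie in an interval of length $2a$. Lemma 1 with $S=T=1$ and $\varphi\equiv5a$ gives a cell of gap at most $5a$, with both density ratios at most $e$.

Applying Lemma 2 to this cell gives a cell of gap at most $\epsilon$ with

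$$\alpha'\le D\alpha_0,\qquad\beta'\le\beta/p.\tag{4}$$

Here $D$ is an integer with $\ln D=O(L^3\ln L)$, and $p$ is as stated. Both can be chosen to depend only on $a$ and $\epsilon$.

We now cover half of $\alpha$. Start with $\rho_1=\alpha$. For $j=1,\dots,D$, the remainder $\rho_j\le\alpha$ has mass $1-(j-1)/(2D)\ge1/2$. Its normalization is thus at most $2\rho_j\le2\alpha$. By (4), there is a cell $(\alpha_j,\beta_j)$ of gap at most $\epsilon$ with $\alpha_j\le2D\rho_j$ and $p\beta_j\le\beta$. Put $\rho_{j+1}=\rho_j-\alpha_j/(2D)\ge0$.

At the end, $\sum_j\alpha_j/(2D)\le\alpha$. By Proposition 1(2), Alice can send each $j$ with probability $1/(2D)$, leading to $(\alpha_j,\beta)$. Bob then sends one bit, which leads to $(\alpha_j,\beta_j)$ with probability $p$. The length is $\lceil\log_2(D+1)\rceil+1$. ∎

#### 4) Main argument

Let $a=\epsilon^{1/3}L^{-3/2}$. The protocol proceeds in rounds and stops when the current cell has gap at most $\epsilon$. Both agents can compute the cell from the transcript. There are two kinds of round.

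- **The cell is $a$-flat.** The agents run Lemma 3.
- **The cell is not $a$-flat.** They fix a witness $(\alpha',\beta')$. Each sends one bit, so that the cell $(\alpha',\beta')$ is reached with probability $1/36$.

The public estimate is a martingale in $[0,1]$, so the expected sum of its squared increments is at most $1/4$. Each non-flat round contributes at least $a^2/36$ in conditional expectation. The expected number of non-flat rounds is therefore at most $9/a^2$.

Each flat round ends the protocol with probability at least $p/2$, so the expected number of flat rounds is at most $2/p$. From any starting cell, the expected number of bits is thus at most

$$B=O\big(a^{-2}+(1+a/\epsilon)L^4\ln L\big)=O(\epsilon^{-2/3}L^3).$$

We may take $B$ to be at least the length of any round. From the start of any round, Markov's inequality shows that the protocol stops within $2B$ bits with probability at least $1/2$. If it does not, the round in progress ends within $B$ further bits.

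Truncate the protocol after $3B\lceil\log_2(1/\epsilon)\rceil$ bits. The probability that it has not stopped by then is at most $\epsilon$. By (2) and Proposition 1(1), $\ell(U)\le3\epsilon$. Replacing $\epsilon$ by $\epsilon/3$ concludes the proof. ∎

### B. Proof of Theorem 2

#### 1) One weak signal

Fix $\kappa=10^{-4}$, $\lambda=10^{-6}$ and $\tau=\lambda\epsilon/400$. In a cell, norms and inner products are those of $L^2(\alpha)$ and $L^2(\beta)$. Put

$$\bar g=g-m,\qquad \bar h=h-m,\qquad v_A=\|\bar g\|^2,\qquad v_B=\|\bar h\|^2 .$$

Define the potential

$$\Phi=R_A^{1/4}+R_B^{1/4},\qquad R_A=v_A+\kappa v_B,\qquad R_B=v_B+\kappa v_A .$$

For a mean-zero function $w$ on $\mathcal Z$ with $\tau\|w\|_\infty\le1$, Bob *signals in direction $w$* by sending $\sigma\in\{\pm1\}$ with probability $(1+\sigma\tau w(Z))/2$. The sign $\sigma$ is fair, and $\beta$ becomes $(1+\sigma\tau w)\beta$. Bounding relative entropy by $\chi^2$-divergence shows that the signal reveals at most $\tau^2\|w\|^2$ nats. Alice's signals are defined in the same way. Primes denote values after the signal.

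**Lemma 4.** If $\max(v_A,v_B)>\epsilon^2/16$, one of the agents can signal in a direction of squared norm at most $1/\lambda$ and supremum norm at most $0.01/\tau$ so that

$$\mathbb E\,\Phi'\le(1-10^{-3}\tau^2)\,\Phi .$$

*Proof.* By symmetry, assume $v:=v_A\ge v_B$. Then

$$v\le R_A\le(1+\kappa)v,\qquad \kappa v\le R_B\le R_A.\tag{5}$$

Let $F:L^2(\beta)\to L^2(\alpha)$ be the operator with kernel $f(x,z)-g(x)-h(z)+m$. The ranges of $F$ and $F^*$ consist of mean-zero functions. For mean-zero $w$,

$$(Fw)(x)=\mathbb E_\beta[(f(x,\cdot)-h)\,w],$$

so $\|Fw\|_\infty\le\|w\|$. The same bound holds for $F^*$.

Let $w$ minimize $\|\bar g-Fw\|^2+\lambda v\|w\|^2$, and write the minimum as $Jv$. Comparing with $w=0$ gives $0\le J\le1$. With $r=\bar g-Fw$, the optimality condition is $F^*r=\lambda vw$. Hence $w$ and $r$ have mean zero, and

$$\langle r,Fw\rangle=\lambda v\|w\|^2\ge0,\qquad\langle r,\bar g\rangle=Jv,\qquad \|Fw\|^2\le\langle\bar g,Fw\rangle=(1-J)v.\tag{6}$$

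Put $d=r/\sqrt v$. We have $\|w\|^2\le1/\lambda$ and $\|d\|\le1$. Moreover,

$$\|w\|_\infty\le\frac{\|r\|}{\lambda v}\le\frac1{\lambda\sqrt v},\qquad \|d\|_\infty\le\frac{1+\lambda^{-1/2}}{\sqrt v}\le\frac1{\lambda\sqrt v}.$$

Since $\sqrt v>\epsilon/4$, both directions satisfy the required norm bounds.

**Case 1: $J>1/10$.** Alice signals in direction $d$. The function $g$ is unchanged and its mean moves by $\sigma\tau\langle d,\bar g\rangle$. The function $\bar h$ becomes $\bar h+\sigma\tau F^*d$. Therefore

$$\mathbb Ev_A'=v-\tau^2J^2v,\qquad \mathbb Ev_B'=v_B+\tau^2\|F^*d\|^2\le v_B+\tau^2\lambda v,$$

where we used $F^*d=\lambda\sqrt v\,w$. By concavity of the fourth root and (5),

$$\mathbb E\Phi'-\Phi\le\frac{\tau^2v^{1/4}}4\Big[-\frac{0.01-\kappa\lambda}{(1+\kappa)^{3/4}}+\lambda\kappa^{-3/4}\Big]\le-0.0022\,\tau^2v^{1/4}.$$

**Case 2: $J\le1/10$.** Bob signals in direction $w$. Then $\bar g'=\bar g+\sigma\tau Fw$, and

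$$v_A'=v+\sigma\tau\xi+\tau^2\|Fw\|^2,\qquad v_B'=v_B+\sigma\tau\zeta-\tau^2\langle w,\bar h\rangle^2,$$

where $\xi=2(1-J)v\ge1.8v$ and $\zeta=\langle w,\bar h^2\rangle$.

By (6), the mean increments of $R_A$ and $R_B$ are at most $\tau^2v$ and $\kappa\tau^2v$. The sum of the variances of these increments is

$$\tau^2\big[(\xi+\kappa\zeta)^2+(\kappa\xi+\zeta)^2\big]\ge\tau^2(1-\kappa)^2\xi^2 .$$

Also $v_A'\le(1+\tau)^2v_A$ and $v_B'\le1.01\,v_B$. Thus neither $R_A$ nor $R_B$ grows by more than one percent. Taylor's theorem gives

$$(1+y)^{1/4}\le1+y/4-0.09\,y^2\qquad\text{for }-1\le y\le0.01 .$$

Apply this to the relative increments of $R_A$ and $R_B$, and bound their second moments below by their variances. Using (5), we obtain

$$\mathbb E\Phi'-\Phi\le\tau^2v^{1/4}\Big[\frac14+\frac{\kappa^{1/4}}4-0.09\,(1.8)^2\frac{(1-\kappa)^2}{(1+\kappa)^{7/4}}\Big]\le-0.016\,\tau^2v^{1/4}.$$

In both cases the claim follows from $\Phi\le2.001\,v^{1/4}$. ∎

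#### 2) Main argument

Call a cell *active* if $\max(v_A,v_B)>\epsilon^2/16$. The agents apply Lemma 4 while the cell is active, for at most

$$N=\big\lceil10^3\tau^{-2}\ln(8\epsilon^{-3/2})\big\rceil=O(\epsilon^{-2}L)$$

steps. Initially $\Phi\le2$, and in an active cell $\Phi\ge\sqrt\epsilon/2$. Iterating Lemma 4 on the event that the cell is still active gives

$$\mathbb P(\text{active after }N\text{ steps})\le4\epsilon^{-1/2}e^{-10^{-3}\tau^2N}\le\epsilon/2 .$$

An inactive cell has loss at most $\sqrt{v_A}+\sqrt{v_B}\le\epsilon/2$. Hence the expected loss of the final cell is at most $\epsilon$, and so is $\ell(U)$. By the chain rule,

$$I(X,Z;U)\le N\tau^2/\lambda=O(L).$$

For the lower bound, let $q=\lfloor1/(4\epsilon)\rfloor$. Take $Y=X$ uniform on $\{1/q,2/q,\dots,1\}$, and take $Z$ constant. Then $\hat Y_A=X$, and $\hat Y_B$ is a function of $U$. Rounding $\hat Y_B$ recovers $X$ with error probability at most $2q\epsilon\le1/2$. Fano's inequality gives $I(X;U)\ge\frac12\ln q-\ln2=L/2-O(1)$. ∎

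### C. Proof of Theorem 3

Write the protocol of Theorem 2 as exactly $2N$ alternating rounds, with direction $0$ whenever an agent has nothing to signal. The agents maintain a nominal cell $(\alpha_i,\beta_i)$ for each task. We describe a round in which Alice speaks, with directions $d_1,\dots,d_n$. Bob's rounds are symmetric.

For $\sigma\in\{\pm1\}^n$, put

$$\Lambda(x^n,\sigma)=\prod_{i=1}^n\big(1+\sigma_i\tau d_i(x_i)\big)>0 .$$

For each $x^n$, this has mean $1$ over uniform $\sigma$. If $x^n\sim\bigotimes_i\alpha_i$ is independent of $\sigma$, its second moment is

$$\prod_i\big(1+\tau^2\|d_i\|^2\big)\le e^{n\tau^2/\lambda}.$$

Draw $K=\lceil e^{n\tau^2/\lambda}(2N/\epsilon)^2\rceil$ independent uniform words and add their negatives. This gives a list $\sigma^1,\dots,\sigma^{2K}$. Let

$$W(x^n)=\frac1{2K}\sum_{j}\Lambda(x^n,\sigma^j).$$

Averaged over the list and $x^n$, $(W-1)^2$ has mean at most $e^{n\tau^2/\lambda}/K$. For each history we can therefore fix a list with

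$$\mathbb E_{\otimes_i\alpha_i}|W-1|\le\epsilon/(2N).\tag{7}$$

Alice sends $j$ with probability $\Lambda(x^n,\sigma^j)/(2KW(x^n))$. Each nominal cell is then updated with the sign $\sigma^j_i$.

Let $\mathbb P_t$ be the true law of the observations and the first $t$ messages. Let $\mathbb Q_t$ be the law under which the messages are independent and uniform and, given the messages, the observations follow the product of the nominal cells. Then $\mathbb P_0=\mathbb Q_0$, and in each round

$$\mathbb P_t=\mathbb P_{t-1}\frac{\Lambda}{2KW},\qquad \mathbb Q_t=\mathbb Q_{t-1}\frac{\Lambda}{2K}.$$

The factor $\Lambda/(2KW)$ is a transition probability. Summing over the message and using (7) gives

$$\|\mathbb P_t-\mathbb Q_t\|_1\le\|\mathbb P_{t-1}-\mathbb Q_{t-1}\|_1+\mathbb E_{\mathbb Q_{t-1}}|W-1|\le\frac{t\epsilon}{2N}.$$

Each list is closed under negation. Under $\mathbb Q_{2N}$, every task therefore receives a fair sign in each round, conditionally on the past. Its nominal cell evolves exactly as in Theorem 2. The tasks are also independent given the transcript, so each has loss at most $\epsilon$ under $\mathbb Q_{2N}$. By Proposition 1(3), $\ell_i(U)\le3\epsilon$ under the true law.

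The length is $2N\lceil\log_2(2K)\rceil=O(nL+\epsilon^{-2}L^2)$. Replacing $\epsilon$ by $\epsilon/3$ proves the upper bound.

For the lower bound, take $n$ copies of the example in Theorem 2. By independence,

$$H(U)\ge I(X^n;U)\ge\sum_iI(X_i;U)\ge n\big(L/2-O(1)\big).$$

The length is at least $H(U)/\ln2$. ∎

## Appendix A. Proof of Proposition 1

The probability of a partial transcript given $(x,z)$ is a function of $x$ times a function of $z$. A product prior therefore stays a product. Taking $c(U)=\mathbb E[Y\mid U]$ in (1) completes the first claim.

For the second claim, Alice sends $j$ with probability $p_j\alpha_j(x)/\alpha(x)$, and Bayes' rule gives the stated cell.

For the third claim, the expression minimized in (1) equals

$$\sum_{u,x}\Big|\sum_z\mathbb P(x,z,u)\big(f(x,z)-c(u)\big)\Big|+\sum_{u,z}\Big|\sum_x\mathbb P(x,z,u)\big(f(x,z)-c(u)\big)\Big| .$$

Since $|f-c|\le1$, each sum changes by at most $\|\mathbb P-\mathbb Q\|_1$ when $\mathbb P$ is replaced by $\mathbb Q$. ∎

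## Appendix B. Proof of Proposition 2

Let $c=\mathbb E[Y\mid U]$ and $\ell_A=\mathbb E|\hat Y_A-c|$, and define $\ell_B$ likewise. The decision $\tilde U_A$ is a function of $(X,U)$, and $\hat Y_A-c$ has constant sign given $(U,\tilde U_A)$. Hence

$$\mathbb E\big|\mathbb E[Y\mid U,\tilde U_A]-c\big|=\ell_A .$$

Pinsker's and Jensen's inequalities give $I(Y;\tilde U_A\mid U)\ge2\ell_A^2$, and the same holds for Bob. Finally, $2\ell_A^2+2\ell_B^2\ge(\ell_A+\ell_B)^2\ge\ell(U)^2$. ∎
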